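# A Short Proof of a Corrected Convergence Theorem for the Sun–Liu Descent-projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sun and Liu proposed a descent-projection method for structured variational inequalities that are continuous, monotone and solvable. Their main theorem asserts that (1) the scaled residual tends to zero and (2) the iterates converge to a solution. This paper gives a short, self-contained analysis based on one distance inequality. Assertion (1) is proved as stated. Assertion (2) is shown to be false as stated, and is proved whenever the step sizes have an infinite sum. This covers every run in which the line-search parameter does not tend to infinity, so capping that parameter makes both assertions true.

**Keywords**—variational inequalities, monotone mapping, line search, Fejér monotonicity.

## I. Introduction

Let $X\subseteq R^n$, $Y\subseteq R^m$ and $Z\subseteq R^r$ be nonempty closed convex sets, and put $W=X\times Y\times Z$. Given mappings $f:X\to R^n$ and $g:Y\to R^m$, matrices $A\in R^{r\times n}$ and $B\in R^{r\times m}$, and $b\in R^r$, the problem VI$(Q,W)$ asks for $w^*\in W$ with

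$$(w-w^*)^\top Q(w^*)\ge 0,\quad \forall w\in W,$$

where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\ g(y)-B^\top\lambda\\ Ax+By-b\end{pmatrix}.$$

For $Z=R^r$, this is the multiplier form of a variational inequality whose two blocks are coupled by $Ax+By=b$.

The method of Sun and Liu [1] selects a parameter $\beta_k$ by a line search, forms the projection residual $e^k$, and takes a projected step of size $\rho_k$. For continuous monotone $f,g$ and a nonempty solution set, [1, Theorem 3.2] asserts that (1) $\|e^k\|/\beta_k\to0$ and (2) the iterates converge to a solution.

The proof in [1], the only one I know of, has two gaps. First, the bound $\inf_k\rho_k>0$ of [1, Lemma 3.4] overlooks that $\beta_k$ can tend to infinity. Second, the proof of (1) assumes that the value $\beta_k/\mu$ was rejected, where $\mu$ is the backtracking factor. But each search inherits its starting value from the previous iteration, so a small $\beta_k$ can be accepted at once.

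The first gap cannot be closed: **assertion (2) is false as printed**. I prove (1) with no added hypothesis, and (2) under the condition $\sum_k\rho_k=\infty$, which is weaker than the bound used in [1].

The proof measures the distance from the iterates to an *approximate* solution, and one inequality for this distance gives both assertions. It dispenses with the block-by-block calculation in [1], the two lemmas quoted there from other papers, and the two-case proof of (2). Its only outside tools are compactness and the basic properties of projections.

Most ingredients are known. The direction $h$ below and its descent inequality at exact solutions come from the projection and contraction methods of He [2], Solodov and Tseng [3] and D. Sun [4]. Giselsson [5] treats such directions in operator form, including a skew linear part, under Lipschitz continuity. Tseng [6], Johnstone and Eckstein [7] and Atenas et al. [8] handle non-Lipschitz mappings by uniform continuity, and Lemma 2.1 follows that idea. Their searches start from values bounded above and away from zero, so their theorems do not cover the rule in [1]. Distance inequalities with error terms are familiar from quasi-Fejér analysis [9]. The step I have not seen elsewhere is to measure distances from the point produced by the most recent failed test.

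Section II introduces approximate solutions. Section III states the algorithm and proves the corrected theorem. Section IV gives the counterexample, and Section V concludes.

## II. Preliminaries

**Assumptions.** The mappings $f$ and $g$ are continuous and monotone, and the solution set $W^*$ of VI$(Q,W)$ is nonempty.

Write $Q(w)=F(w)+Mw$, where

$$F(w)=\begin{pmatrix}f(x)\\g(y)\\-b\end{pmatrix},\qquad M=\begin{pmatrix}0&0&-A^\top\\0&0&-B^\top\\A&B&0\end{pmatrix}.$$

Since $M^\top=-M$, the continuous mapping $Q$ is monotone: $(u-v)^\top(Q(u)-Q(v))\ge0$ for $u,v\in W$.

Let $P_W$ be the Euclidean projection onto $W$. For $w\in W$ and $t>0$, define the following functions of $(w,t)$:

$$z=P_W[w-tQ(w)],\qquad e=(e_1,e_2,e_3)=w-z,\qquad h=e-t[Q(w)-Q(z)],$$

$$\Delta=\|f(x)-f(x-e_1)\|+\|g(y)-g(y-e_2)\|.$$

Written out in blocks, $h$ is the vector called $g(w,t)$ in [1]. For $L>0$, the *test with constant $L$* at $(w,t)$ is the inequality

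$$t\Delta\le L\|e\|.$$

The projection is nonexpansive and satisfies $(u-P_W[p])^\top(P_W[p]-p)\ge0$ for $u\in W$. For $p=w-tQ(w)$, this reads

$$(u-z)^\top[tQ(w)-e]=(u-z)^\top[tQ(z)-h]\ge0,\quad\forall u\in W. \tag{2.1}$$

The choice $u=w$ gives

$$\|e\|^2\le t\,e^\top Q(w),\qquad\text{hence}\qquad \|e\|\le t\|Q(w)\|. \tag{2.2}$$

By (2.1) and (2.2), $e=0$ if and only if $w\in W^*$.

**Definition 2.1.** For $\delta\ge0$, a point $v\in W$ is a *$\delta$-solution* if

$$(u-v)^\top Q(v)\ge-\delta\|u-v\|,\quad\forall u\in W.$$

The $0$-solutions are the points of $W^*$. By continuity, a limit of $\delta_k$-solutions with $\delta_k\to0$ lies in $W^*$. By monotonicity, a $\delta$-solution $v$ also satisfies

$$(u-v)^\top Q(u)\ge-\delta\|u-v\|,\quad\forall u\in W. \tag{2.3}$$

Inequality (2.1) shows that $z$ is an $(\|h\|/t)$-solution. Therefore

$$z\text{ is a }\delta\text{-solution whenever }\ \delta\ge\|e\|/t+\|Q(w)-Q(z)\|. \tag{2.4}$$

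**Lemma 2.1.** Let $S\subseteq W$ be bounded and let $L,\delta>0$. There is $t_0\in(0,1]$ such that, if the test with constant $L$ fails at $(w,t)\in S\times(0,t_0]$, then $z$ is a $\delta$-solution and $\|w-z\|\le\delta t$.

**Proof.** The mappings $f,g,Q$ are bounded and uniformly continuous on bounded subsets of their closed domains. By (2.2), $\|w-z\|\to0$ uniformly on $S$ as $t\to0$. So we can choose $t_0$ such that $\Delta\le L\delta/2$ and $\|Q(w)-Q(z)\|\le\delta/2$ on $S\times(0,t_0]$. A failed test then gives $\|e\|/t<\Delta/L\le\delta/2$, and (2.4) applies. ∎

## III. Algorithm and convergence

The method is stated with an optional cap $\bar\beta$. The choice $\bar\beta=\infty$ gives the algorithm of [1].

**Algorithm 3.1**

**Step 0:** Take $w^0\in W$, $\gamma\in(0,2)$, $\mu,\eta,L_1,L_2\in(0,1)$ and $\bar\beta\in[1,\infty]$. Put $\sigma=1-L_1$, $\beta=1$ and $k=0$.

**Step 1:** Stop if $e(w^k,\beta)=0$, that is, if $w^k\in W^*$.

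**Step 2:** Let $\beta_k$ be the first $t$ among $\beta,\beta\mu,\beta\mu^2,\dots$ for which the test with constant $L_1$ holds at $(w^k,t)$. Write $z^k,e^k,h^k$ for $z,e,h$ at $(w^k,\beta_k)$.

**Step 3:** Put

$$\tau_k=\frac{\|e^k\|}{\|Q(w^k)\|},\qquad d^k=h^k+\tau_kQ(w^k),\qquad \rho_k=\frac{\sigma\|e^k\|^2}{\|d^k\|^2}.$$

**Step 4:** Put $w^{k+1}=P_W[w^k-\gamma\rho_kd^k]$.

**Step 5:** If the test with constant $L_2$ holds at $(w^k,\beta_k)$, put $\beta=\min\{\beta_k/\eta,\bar\beta\}$. Otherwise put $\beta=\beta_k$. Increase $k$ by one and return to Step 1.

**Remark 3.1.** In [1], Step 1 uses a tolerance $\varepsilon>0$, which only truncates the sequence. Step 2 always ends. Otherwise Lemma 2.1 with $S=\{w^k\}$ would make $w^k$ a limit of $\delta$-solutions with $\delta\to0$, and Step 1 would have stopped.

**Lemma 3.1.** Step 3 is well defined, and

$$\tau_k\le\beta_k,\qquad (e^k)^\top h^k\ge\sigma\|e^k\|^2,\qquad \frac{\sigma}{(3+\beta_k\|M\|)^2}\le\rho_k\le\frac1\sigma .$$

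**Proof.** Since $e^k\ne0$, (2.2) gives $Q(w^k)\neq0$ and $\tau_k\le\beta_k$. In

$$h^k=e^k-\beta_k[F(w^k)-F(z^k)]-\beta_kMe^k,$$

the middle term has norm at most $L_1\|e^k\|$ by Step 2, and the last term is orthogonal to $e^k$. This gives the second claim, and also $\|d^k\|\le(3+\beta_k\|M\|)\|e^k\|$. By (2.2), $(e^k)^\top d^k\ge(e^k)^\top h^k$, so $\|d^k\|\ge\sigma\|e^k\|>0$. These two bounds on $\|d^k\|$ give the bounds on $\rho_k$. ∎

**Theorem 3.1.** Let $\kappa=\gamma(2-\gamma)\sigma$. Under the Assumptions, every $\delta$-solution $v$ satisfies

$$\|w^{k+1}-v\|^2+\frac\kappa2\rho_k\|e^k\|^2\le\Big(\|w^k-v\|+\frac{4\delta\beta_k}{\kappa}\Big)^2. \tag{3.1}$$

**Proof.** Put $D=\|w^k-v\|$ and $a=\delta\beta_k$, and omit the index $k$. By (2.1), (2.3) and $\tau\le\beta$,

$$(z-v)^\top h\ge\beta(z-v)^\top Q(z)\ge-a(D+\|e\|),\qquad \tau(w-v)^\top Q(w)\ge-aD.$$

Adding these to $e^\top h\ge\sigma\|e\|^2$ gives

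$$(w-v)^\top d\ge\sigma\|e\|^2-a(2D+\|e\|).$$

Since $P_W$ is nonexpansive, $\rho\|d\|^2=\sigma\|e\|^2$ and $\gamma<2$,

$$\|w^{k+1}-v\|^2\le\|w-v-\gamma\rho d\|^2\le D^2-\kappa\rho\|e\|^2+4\rho a(2D+\|e\|).$$

Now use $4a\|e\|\le\frac\kappa2\|e\|^2+8a^2/\kappa$ and $\rho\le1/\sigma\le1/\kappa$. The left side of (3.1) is then at most $D^2+8aD/\kappa+8a^2/\kappa^2\le(D+4a/\kappa)^2$. ∎

**Theorem 3.2.** Under the Assumptions, let Algorithm 3.1 generate an infinite sequence $\{w^k\}$, with any $\bar\beta\in[1,\infty]$.

(1) $\lim_{k\to\infty}\|e^k\|/\beta_k=0$.

(2) If $\sum_k\rho_k=\infty$, then $\{w^k\}$ converges to a point of $W^*$. This condition holds whenever $\beta_k$ does not tend to infinity, and in particular whenever $\bar\beta<\infty$.

**Proof.** Take $\delta=0$ in (3.1). For each $w^*\in W^*$, the distance $\|w^k-w^*\|$ is nonincreasing, so $\{w^k\}$ is bounded. Summing over $k$ gives

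$$\sum_k\rho_k\|e^k\|^2<\infty. \tag{3.2}$$

(1) Fix $\delta>0$, and take $t_0$ from Lemma 2.1 for the set of all iterates and $L=\min\{L_1,L_2\}$. By (3.2) and Lemma 3.1, $\|e^k\|/(3+\beta_k\|M\|)\to0$. Hence $\|e^k\|/\beta_k\le\delta$ for all large $k$ with $\beta_k\ge\mu t_0$.

Now let $\beta_k<\mu t_0$. The parameter starts at $1$ and decreases only when a test fails. So there is a last iteration $j\le k$ in which a test failed, either in Step 2 at $t=\beta_j/\mu$ or in Step 5 at $t=\beta_j$. All tests in iterations $j+1,\dots,k$ hold. Therefore $\beta_j\le\dots\le\beta_k<1\le\bar\beta$, and $\beta_i=\eta\beta_{i+1}$ for $j<i<k$. It follows that

$$t\le\frac{\beta_k}{\mu}<t_0,\qquad \sum_{i=j}^k\beta_i\le\frac{2\beta_k}{1-\eta}.$$

By Lemma 2.1, $v=z(w^j,t)$ is a $\delta$-solution with $\|w^j-v\|\le\delta\beta_k/\mu$. Apply (3.1) with this $v$. Keep the first term on the left at iterations $j,\dots,k-1$, and the second at iteration $k$. This yields

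$$\sqrt{\frac{\kappa\rho_k}{2}}\,\|e^k\|\le\|w^j-v\|+\frac{4\delta}\kappa\sum_{i=j}^k\beta_i\le\Big(\frac1\mu+\frac{8}{\kappa(1-\eta)}\Big)\delta\beta_k.$$

As $\beta_k<1$, Lemma 3.1 gives $\rho_k\ge\sigma/(3+\|M\|)^2$. Thus $\|e^k\|/\beta_k\le C\delta$, with $C$ independent of $k$ and $\delta$. Since $\delta$ was arbitrary, (1) follows.

(2) By (3.2), $\sum_k\rho_k=\infty$ and boundedness, there is a subsequence along which $e^k\to0$ and $w^k\to\bar w\in W$. Along it, $z^k\to\bar w$. By (2.4), part (1) and continuity, these $z^k$ are $\delta_k$-solutions with $\delta_k\to0$. Hence $\bar w\in W^*$. The distance $\|w^k-\bar w\|$ is therefore nonincreasing, so it tends to zero along the whole sequence.

Finally, if $\beta_k$ does not tend to infinity, it has a bounded subsequence. By Lemma 3.1, $\rho_k$ is bounded away from zero along that subsequence, so $\sum_k\rho_k=\infty$. ∎

## IV. A counterexample

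The condition in Theorem 3.2(2) cannot be deleted when $\bar\beta=\infty$, whatever the values of $\gamma,\mu,\eta,L_1,L_2$.

**Problem 4.1.** Take $n=m=r=1$ and

$$X=[-1,1],\quad Y=\{0\},\quad Z=R,\quad f=g=0,\quad A=1,\quad B=b=0.$$

All $y$-components vanish and are omitted. Then $Q(x,\lambda)=(-\lambda,x)$, the unique solution is $(0,0)$, and the Assumptions hold.

**Proposition 4.1.** Apply Algorithm 3.1 with $\bar\beta=\infty$ to Problem 4.1, starting from any $x^0\in X$ and $\lambda^0=2+24/(1-\eta)$. Then $\lambda^k\ge2$ for all $k$, so the iterates do not converge to a solution.

**Proof.** Since $\Delta=0$, every test holds and $\beta_k=\eta^{-k}\ge1$. Suppose that $\lambda^k\ge2$, and omit the index $k$. Then $x+\beta\lambda\ge1$, so

$$e=(x-1,\ \beta x),\qquad h=e-\beta Me=(x-1+\beta^2x,\ \beta).$$

Here $M$ is a rotation through a right angle, so $\|h\|=\sqrt{1+\beta^2}\,\|e\|$. As $\beta\ge1$,

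$$\|d\|\ge\big(\sqrt{1+\beta^2}-1\big)\|e\|\ge(\sqrt2-1)\beta\|e\|,$$

which gives $\rho\le6/\beta^2$. The $\lambda$-component of $d$ is $\beta+\tau x\le2\beta$. Since $Z=R$ and $\gamma<2$,

$$\lambda^{k+1}\ge\lambda^k-24/\beta_k=\lambda^k-24\eta^k.$$

By induction, $\lambda^k\ge2+24\eta^k/(1-\eta)$ for every $k$. ∎

In this run $\rho_k\le6\eta^{2k}$, so [1, Lemma 3.4] fails as well. Also, $\|e(w^k,t)\|^2\ge(1-x^k)^2+(x^k)^2\ge1/2$ for all $t\ge1$. The stopping rule of [1] is therefore never met if $\varepsilon\le1/\sqrt2$.

## V. Conclusion

For continuous monotone structured problems that have a solution, the convergence analysis of the Sun–Liu method reduces to inequality (3.1). At exact solutions it gives Fejér monotonicity. At the point produced by the last failed test, it bounds the scaled residual when $\beta_k$ is small. The scaled residual always tends to zero, and the iterates converge to a solution when $\sum_k\rho_k=\infty$. The published algorithm can violate this condition and fail to converge to a solution, but any finite cap $\bar\beta\ge1$ in Step 5 prevents that.
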